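# Federated Beats Sequential Exponentially: A Sharp Participation Threshold for Non-Convex Split Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Split Learning (SSL) hands one model from client to client, while Split Federated Learning (SFL) trains copies in parallel and averages them. We prove that this choice can change the sample complexity exponentially, even on identically distributed data. For a single neuron with Gaussian inputs in dimension $d$, we assign to each barrier of the population risk a *width*, which ignores its height. SFL with $M$ participants crosses every barrier of width below $M$ using $O(d)$ samples. For a barrier of width above $M$, it needs $e^{\Omega(d)}$ samples under every schedule with step sizes $O(1/d)$. SSL needs $e^{\Omega(d)}$ samples to cross any barrier, with no restriction on its step sizes. These results give an exact formula for the best attainable test risk as a function of participation. They also yield, for every $M\ge2$, a regression problem that $M$ clients solve and $M-1$ cannot. Client drift is necessary for the gain. On a layered problem, we prove similar thresholds in the number of rounds and in the cut layer, which no post-processing can overcome.

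## 1 Introduction

Split Learning divides a model between clients and a server. Its two main protocols differ in how they combine the clients' work. SSL (Gupta & Raskar, 2018) composes local updates, and SFL (Thapa et al., 2022) averages them. A basic question is which protocol produces the better predictor from the same amount of data.

Anonymous (n.d.) studies this question through algorithmic stability, and recommends SFL for non-convex problems with high participation. However, the non-convex bounds stated there have the same leading term for both protocols. Participation enters only at lower order, and client drift appears only as a cost. There is also a reason to doubt the recommendation. On identically distributed data, SSL is centralized SGD, whose sample efficiency parallel methods usually aim only to match.

In this paper, we show that SFL can be exponentially more sample-efficient than every tuning of SSL, and we determine when this happens in the Gaussian single-index model. The mechanism is geometric. Clients trapped at the same level of a non-convex risk share a signal component, while their errors drift apart. Averaging $M$ of them multiplies the signal-to-noise ratio by $M$, which can place the model beyond a barrier that no client can climb. The harder half of the analysis shows that repeated averaging cannot accumulate a larger factor inside a barrier.

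**Our Contributions.**

- *An exponential separation.* SSL stays behind the first barrier for $e^{\Omega(d)}$ steps under every adaptive step-size rule. SFL with enough participants crosses it with $O(d)$ samples and a constant step size.
- *A sharp participation threshold.* We identify the best risk attainable with $M$ participants. One additional client can reduce the sample complexity from exponential to linear. The gain disappears when client drift is kept small.
- *Rounds and the cut layer.* On a layered problem, two clients succeed in $L$ rounds. One round fewer, or too shallow a cut, forces exponential sample complexity for any number of clients and any output rule.

**Table 1:** Samples needed to cross the first barrier, of width $W$.

| Protocol | Step sizes | Samples |
|---|---|---|
| SSL | arbitrary, adaptive | $e^{\Omega(d)}$ |
| SFL, $M<W$, any local steps | $O(1/d)$ | $e^{\Omega(d)}$ |
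| SFL, any fixed $M$, short rounds | $O(1/d)$ | $e^{\Omega(d)}$ |
| SFL, $M>W$, $\Theta(d)$ local steps | constant, $\Theta(1/d)$ | $O(d)$ |

## 2 Related Work

**Split Learning.** Li & Lyu (2024) and Han et al. (2024) analyze the convergence of sequential and federated training. Their non-convex guarantees concern stationarity. Dachille et al. (2024) observe that the cut affects accuracy when the server model is shared. Closest to our question are Anonymous (n.d.) and Liang et al. (2026). The latter compare protocols and cuts through stability. Their non-convex bounds require a bounded cumulative step size, and their non-convex excess-risk bound assumes a Polyak–Łojasiewicz inequality. We study long horizons and spurious minima.

**Local SGD and Generalization.** Convex analyses establish linear speedup and compare local SGD with minibatch SGD (Stich, 2019; Woodworth et al., 2020). Lin et al. (2020) report that local SGD can generalize better. Gu et al. (2023) explain this by a stronger drift along a manifold of minimizers. Interacting searches can beat independent ones exponentially when they select successful particles (Aldous & Vazirani, 1994), but SFL performs no selection. We know of no earlier super-polynomial separation of plain federated averaging from all step-size rules for SGD.

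**Single-Index Models and Averaging.** Ben Arous et al. (2021) classify online SGD when the risk decreases in the overlap with the hidden direction. Replicas, smoothing and iterate averaging give polynomial savings in escaping the flat initial region (Biroli et al., 2020; Damian et al., 2023; Wei et al., 2026). Our obstacle is a barrier in the population risk itself.

We borrow several ideas. The picture of averaging as a move inward from a shell of solutions appears in Izmailov et al. (2018) and Jang et al. (2024). Our tracking lemma is a variant of the limits of Saad & Solla (1995) and Ben Arous et al. (2022). The exponential drift method follows Hajek (1982), and the layered example adapts the zero-chain idea of Carmon et al. (2020).

## 3 Preliminaries

### 3.1 Problem Setup

All clients draw samples $z=(x,y)$ from one distribution, with $x\sim\mathcal N(0,I_d)$. The label depends on $x$ only through $\langle v,x\rangle$, for a hidden unit vector $v$, and its conditional law does not vary with $d$. A model is a unit vector $\omega$, with loss and population risk

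$$f(\omega;z)=F(\langle\omega,x\rangle,y),\qquad R(\omega)=\mathbb E f(\omega;z)=\Phi(\alpha),\qquad \alpha=\langle\omega,v\rangle .$$

We call $\alpha$ the *overlap*. The excess generalization error is $\epsilon_{\rm exc}(\omega)=R(\omega)-\min R$. We write $n$ for the total number of gradient steps over all clients. Except in Proposition 4.1, each step uses a new sample, so $n$ is also the sample size.

**Definition 3.1 (Barriers and width).** Let $s(\alpha)=\alpha^2/(1-\alpha^2)$. A *barrier* is a maximal interval $(a,b)\subseteq(0,1)$ on which $\Phi'>0$. Its *width* is

$$W=s(b)/s(a)\in(1,\infty].$$

Let $\alpha_M^\star$ be the left endpoint of the first barrier with $W\ge M$, or $1$ if there is none. Define

$$R_M=\min_{0\le\alpha\le\alpha_M^\star}\Phi(\alpha).$$

### 3.2 Algorithm

Training starts from a uniformly random unit vector. Exact split backpropagation computes the ordinary gradient, so a local step is

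$$\omega^+=\frac{\omega-\eta g}{\|\omega-\eta g\|},\qquad g=(I-\omega\omega^\top)\nabla f(\omega;z). \tag{1}$$

#### 3.2.1 Sequential Split Learning (SSL)

Each client applies (1) to the model left by its predecessor. The step size $\eta\ge0$ may depend on the whole history, provided it is chosen before its sample is drawn.

#### 3.2.2 Split Federated Learning (SFL)

In round $t$, each of $M$ participants starts from the global model and takes $K_t\ge1$ steps. The endpoints $\omega_1,\dots,\omega_M$ are aggregated into $\sum_m\omega_m/\|\sum_m\omega_m\|$.

The number $K_t$ and the step sizes $\eta^{(t,k)}\ge0$ are common to the participants. They may be chosen from the whole history at the start of the round. The *length* of the round is

$$\Lambda_t=\sum_{k<K_t}\big(\eta^{(t,k)}+d\,(\eta^{(t,k)})^2\big).$$

## 4 Theoretical Analysis

### 4.1 Assumption

Primes on $F$ refer to its first argument.

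**Assumption 4.1 (Smoothness).** The derivatives of $F(\cdot,y)$ of orders one to four are bounded uniformly in $y$, and $\mathbb E|F(0,y)|<\infty$.

**Assumption 4.2 (Gradient noise).** The function $V(\alpha)=\mathbb E\,F'(\langle\omega,x\rangle,y)^2$ is positive on $[-1,1]$.

**Assumption 4.3 (Non-degenerate risk).** We have $\Phi'(0)<0$. The function $\Phi'$ has finitely many zeros in $[0,1)$ and changes sign at each.

*Remark 4.1.* The sign of $\Phi'(0)$ only fixes the orientation of $v$. Throughout, $d$ is sufficiently large. Constants $C,c>0$ may depend on the problem, on $M$ and on accuracy parameters, but not on $d$, $n$ or the schedule.

### 4.2 Participation and Generalization

**Theorem 4.1 (Lower bound for SSL).** *Under Assumptions 4.1–4.3, for every step-size rule, with probability at least $1-Cne^{-cd}$, all of the first $n$ iterates of SSL have risk at least $R_1$.*

*Proof.* See Appendix C.1. ∎

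The trap persists when data are reused with step sizes $O(1/d)$. This is the usual stable range, since a sample loss has smoothness of order $d$.

**Proposition 4.1 (SSL with data reuse).** *Under Assumptions 4.1–4.3, let $M$ clients hold $N\ge Cd\log d$ samples each, with $MN\le e^{\sqrt d}$. Suppose each step draws uniformly from the current client's data and has $\eta\le C_0/d$, for a fixed $C_0$. Then the conclusion of Theorem 4.1 holds with probability at least $1-Cne^{-c\sqrt d}$.*

*Proof.* See Appendix C.1. ∎

**Theorem 4.2 (Upper bound for SFL).** *Under Assumptions 4.1–4.3, fix $M$ and $\varepsilon>0$. Let $J$ be the number of barriers to the left of $\alpha_M^\star$. There is a deterministic schedule with at most $J+2$ rounds, step sizes $\Theta(1/d)$ and $O(d)$ samples whose output satisfies*

$$R(\omega)\le R_M+\varepsilon$$

*with probability at least $1-Ce^{-cd}$. If $\alpha_M^\star=1$ and $R_M=\Phi(1)$, then $J+1$ identical rounds with a constant step size suffice.*

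*Proof.* See Appendix C.2.1. ∎

**Theorem 4.3 (Matching lower bound for SFL).** *Under Assumptions 4.1–4.3, fix $M$. Let $1\le\Gamma\le d$, and suppose all step sizes are at most $(d\Gamma)^{-1/2}$. Each statement below holds for the first $n$ steps with probability at least $1-Cne^{-c\Gamma}$.*

*(i) If no barrier has width exactly $M$, every local and global iterate has risk at least $R_M$.*

*(ii) There is a constant $\Lambda_\star>0$ such that, if all rounds have length at most $\Lambda_\star$, every local and global iterate has risk at least $R_1$.*

*Proof.* See Appendix C.2.2. ∎

Step sizes $O(1/d)$ allow $\Gamma=\Omega(d)$. Thus linearly many samples attain $R_M$ to any fixed accuracy, and improving on $R_M$ takes exponentially many.

**Corollary 4.1 (Excess Generalization Error).** *For every $M\ge2$ there is a regression problem with bounded labels and loss $\frac12(\operatorname{erf}\langle\omega,x\rangle-y)^2$ for which both statements below hold with probability at least $1-Ce^{-cd}$.*

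- *For any fixed $\varepsilon>0$, SFL with $M$ participants reaches $\epsilon_{\rm exc}\le\varepsilon$ in two rounds with $O(d)$ samples.*
- *SSL with any step sizes, or SFL with fewer than $M$ participants and step sizes $O(1/d)$, has $\epsilon_{\rm exc}\ge1/6$ throughout its first $e^{cd}$ steps.*

*Proof.* See Appendix C.2.3. ∎

To study the cut, consider $L\ge2$ unit-norm blocks $\omega^1,\dots,\omega^L$. Let $v_1,\dots,v_L$ be independent uniform unit vectors, and put $\alpha_j=\langle\omega^j,v_j\rangle$. A sample consists of independent standard Gaussian vectors $x_1,\dots,x_L$, and

$$f(\omega;z)=\sum_{j=1}^L\big[\chi(\alpha_{j-1})P_j(\alpha_j)+\langle\omega^j,x_j\rangle\big],\qquad \alpha_0:=1. \tag{2}$$

The functions in (2) are smooth and are chosen as follows.

- The gate $\chi$ is nondecreasing, equals $0$ up to $0.6$, and equals $1$ from $0.7$ on.
- For $j<L$, the function $P_j\le0$ is minimized at $1$. Its derivative is positive on $(0.5,0.6)$ and negative outside $[0.5,0.6]$.
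- The last profile is $P_L(\alpha)=-1-\alpha$.

The learner accesses (2) only through stochastic gradients and updates each block by (1). In each round, the first $L_c$ blocks are copied to the clients and then aggregated. The other blocks pass from one client's local run to the next. Thus $L_c=0$ is SSL, $L_c=L$ is SFL-V1, and intermediate values give SFL-V2 with cut $L_c$.

**Theorem 4.4 (Thresholds in rounds and cut layer).** *Fix $L\ge2$ and $\varepsilon>0$, and consider the loss (2).*

*(i) If $L_c\ge L-1$, two clients reach $\epsilon_{\rm exc}\le\varepsilon$ in $L$ rounds with $O(d)$ samples, with probability at least $1-Ce^{-cd}$.*

*(ii) Suppose that $L_c\le L-2$, or that there are at most $L-1$ rounds. Allow any number of clients. Let the step sizes and the output model be arbitrary functions of the iterates and gradients observed so far. Then the output has $\epsilon_{\rm exc}\ge1/2$ with probability at least $1-Cne^{-cd}$, where $C,c$ do not depend on the number of clients.*

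*Proof.* See Appendix C.3. ∎

### 4.3 Discussion

*Remark 4.2 (Impact of Participation).* A barrier from overlap $0.1$ to $0.3$ has width about $9.8$. Ten participants cross it however high it is, and nine fail however low it is. Once $M$ exceeds every finite width, $R_M=\min_{[0,1]}\Phi$.

*Remark 4.3 (Client Drift).* Variance reduction does not explain the gain, since gradient flow on $R$ also stops at the first barrier. The familiar small-drift condition $\eta K\beta\lesssim1$, with smoothness $\beta\asymp d$, gives $\Lambda_t=O(1/d)$. By Theorem 4.3(ii), imposing it removes the advantage of SFL.

*Remark 4.4 (Averaged Outputs).* Theorem 4.1 concerns the iterates of SSL. A normalized average of its trajectory is itself an aggregation, and that theorem does not cover it. Theorem 4.4 covers every output rule, so averaging after training cannot in general replace averaging during training.

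## 5 Conclusion

In the Gaussian single-index model, participation determines which barriers training can cross in sub-exponential time. Sequential training crosses none, and federated training with $M$ participants crosses those of width below $M$. On a layered problem, the number of rounds and the cut layer have equally sharp effects.

**Limitation.** The results assume isotropic inputs, normalized weights and single-sample gradients. They are asymptotic in $d$, and the constants may be large. Theorem 4.3 does not cover width exactly $M$, data reuse, client-specific step sizes, or steps of order $d^{-1/2}$ and above. We make no claim about momentum or about long steps with very large batches.

# Appendix

## A Notations

For one step, write

$$\Delta\omega=\omega^+-\omega,\qquad \nu=d\eta^2,\qquad \tau=\eta+\nu,\qquad r=1-(1+\eta^2\|g\|^2)^{-1/2}.$$

One-step expectations and norms are conditional on the past. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. We use two standard facts (Vershynin, 2018).

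- **(F1)** If $\|X\|_{\psi_1}\le B$, then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{C\lambda^2B^2}$ for $|\lambda|\le c/B$.
- **(F2)** If $\zeta$ is a uniform unit vector in a $k$-dimensional subspace and $\|u\|\le1$, then $\mathbb Ee^{\lambda\langle\zeta,u\rangle}\le e^{\lambda^2/(2k)}$.

We may assume that $\Gamma$ exceeds any fixed constant. Otherwise the probability bounds become trivial after enlarging $C$.

## B Technical Lemmas

Lemmas B.1, B.2, B.4, B.5 and B.6(a) also apply to each block of (2). There, $\Phi'$ means the partial derivative of the risk in that block's overlap, and $V\equiv1$. None of the lemmas uses Assumption 4.3.

**Lemma B.1 (Gradient moments).** *The functions $\Phi'$ and $V$ are Lipschitz, and $\mathbb Eg=\Phi'(\alpha)(v-\alpha\omega)$. For every unit vector $u$,*

$$\|\langle g,u\rangle\|_{\psi_2}\le C,\qquad \big\|\|g\|^2\big\|_{\psi_1}\le Cd,\qquad \mathbb E\|g\|^2=dV(\alpha)+O(1).$$

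*Moreover, $\Pr(\|g\|^2\ge cd)\ge c$. The variable $U=\langle g,v\rangle/\|g\|$, set to $0$ when $g=0$, satisfies $\|U\|_{\psi_2}\le C/\sqrt d$.*

*Proof.* Put $h=\langle\omega,x\rangle$ and $h^*=\langle v,x\rangle$. Then $h=\alpha h^*+\sqrt{1-\alpha^2}\,Z$, with $Z$ standard normal and independent of $(h^*,y)$. Gaussian integration by parts gives

$$\frac{d}{d\alpha}\mathbb E\,G(h,h^*,y)=\mathbb E\big[h^*\partial_hG-\alpha\,\partial_h^2G\big].$$

Applying this twice to $F$ and once to $F'^2$ proves the Lipschitz claims. The mean of $g$ is the spherical gradient of $R$.

Write $\omega=\alpha v+\sqrt{1-\alpha^2}\,e$ with $e\perp v$ a unit vector, and put $e'=\sqrt{1-\alpha^2}\,v-\alpha e$. Decompose $x=h\omega+\xi e'+x^\perp$. Then

$$g=F'(h,y)\,(\xi e'+x^\perp), \tag{3}$$

where $x^\perp$ is standard Gaussian on $\{v,e\}^\perp$ and independent of $(h,\xi,y)$. Since $F'$ is bounded, the moment bounds follow. The Paley–Zygmund inequality gives the probability bound. Finally, $|U|$ is at most the absolute value of one coordinate of a uniform unit vector in $\omega^\perp$, so (F2) applies.

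For (2), we have $g=(\xi+\sqrt{1-\alpha^2}\,\Phi')e'+x^\perp$ and $|U|\le\min\{1,(|\xi|+C)/\|x^\perp\|\}$. The same conclusions follow, using $\Pr(\|x^\perp\|^2<d/2)\le e^{-cd}$. ∎

**Lemma B.2 (One step).** *Suppose $\eta\le(d\Gamma)^{-1/2}$ with $1\le\Gamma\le d$. Then $\tau\le2/\Gamma$, and*

$$\mathbb E\Delta\omega=-\eta\Phi'(\alpha)(v-\alpha\omega)-\tfrac\nu2V(\alpha)\,\omega+O(\nu/\Gamma),$$

$$\mathbb E\|\Delta\omega\|^2=\nu V(\alpha)+O(\nu/\Gamma).$$

*For $\|u\|\le1$, both $\langle\Delta\omega,u\rangle$ and $\|\Delta\omega\|^2$ have $\psi_1$-norm at most $C\tau$.*

*Proof.* Since $g\perp\omega$, we have $\Delta\omega=-r\omega-(1-r)\eta g$ and $\|\Delta\omega\|^2=2r$. Also,

$$0\le\tfrac12\eta^2\|g\|^2-r\le\eta^4\|g\|^4 .$$

Lemma B.1 gives the norm bounds, together with $\mathbb Er=\nu V/2+O(\eta^2+\nu^2)$ and $\mathbb E|r\eta\langle g,u\rangle|=O(\nu\eta)$. Each of $\eta^2$, $\nu^2$ and $\nu\eta$ is at most $\nu/\Gamma$. ∎

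**Lemma B.3 (Crossing a band).** *Let $Y_k$ be an adapted process, $G_k$ adapted events, and $I=[\theta_-,\theta_+]$. Suppose that for some $\lambda>0$,*

$$\mathbb E\big[e^{\lambda(Y_{k+1}-Y_k)}\mathbf 1_{G_{k+1}}\mid\mathcal F_k\big]\le1\quad\text{on }G_k\cap\{Y_k\in I\}.$$

*Call $i<k$ a crossing if $Y_i\le(\theta_-+\theta_+)/2$, the values $Y_i,\dots,Y_{k-1}$ lie in $I$, $Y_k>\theta_+$, and $G_i,\dots,G_k$ hold. The probability of a crossing within $n$ steps is at most $ne^{-\lambda(\theta_+-\theta_-)/2}$.*

*Proof.* Fix $i$. Stop $e^{\lambda(Y_k-Y_i)}$ when $Y$ leaves $I$, and set it to zero if some $G_k$ fails by then. This is a nonnegative supermartingale. Apply Markov's inequality and sum over $i$. ∎

**Lemma B.4 (One model cannot cross).** *Let $0<\theta_-<\theta_+<1$, and suppose $\Phi'\ge0$ whenever $\alpha\in[\theta_-,\theta_+]$. Run (1) from overlap at most $\theta_-$, with arbitrary predictable step sizes. The overlap exceeds $\theta_+$ within $n$ steps with probability at most $Cne^{-cd}$.*

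*Proof.* With $\tan\phi=\eta\|g\|$, we have $\alpha^+=\alpha\cos\phi-U\sin\phi$. Hence $\alpha^+\le\max\{\alpha,0\}+|U|$. A step from below the band therefore passes its midpoint with probability at most $2e^{-cd}$.

By Lemma B.3, it remains to show $\mathbb Ee^{\lambda\Delta\alpha}\le1$ inside the band, for $\lambda=\kappa d$. We first choose a small constant $c_1$, and then a small constant $\kappa\le c_1$.

*Case $\lambda\nu\le c_1$.* Lemma B.2 applies with $\Gamma=\kappa d/c_1$. For large $d$ it gives $\mathbb E\Delta\alpha\le-c_2\nu$, where $c_2=\theta_-\min V/4$. Also $\lambda\tau\le\sqrt{\kappa c_1}+c_1\le2c_1$. By (F1),

$$\log\mathbb Ee^{\lambda\Delta\alpha}\le-c_2\lambda\nu+C\lambda^2(\eta^2+\nu^2)\le\lambda\nu\,(-c_2+C\kappa+Cc_1)\le0 .$$

*Case $\lambda\nu>c_1$.* Since $r=1-\cos\phi\ge\frac12\sin^2\phi$,

$$\Delta\alpha\le-\tfrac12\theta_-r-\tfrac14\theta_-\sin^2\phi+|U|\sin\phi\le-\tfrac12\theta_-r+U^2/\theta_- .$$

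We have $r\ge\frac14\min\{1,\eta^2\|g\|^2\}$. Thus $\lambda r\ge cc_1$ with probability at least $c$, by Lemma B.1. It follows that $\mathbb Ee^{-\lambda\theta_-r}\le1-c_3$, where $c_3>0$ does not depend on $\kappa$. Lemma B.1 also gives $\mathbb Ee^{2\lambda U^2/\theta_-}\le1+C\kappa$. By Cauchy–Schwarz, for small $\kappa$,

$$\mathbb Ee^{\lambda\Delta\alpha}\le\sqrt{(1-c_3)(1+C\kappa)}\le1 .\qquad∎$$

For a local run, let $e_0$ be the unit direction of the initial model's component orthogonal to $v$. Write the iterates as

$$\omega=\alpha v+p\,e_0+\omega^\perp,\qquad \omega^\perp\perp v,e_0 .$$

**Lemma B.5 (Tracking).** *Fix $B,\varepsilon>0$. Consider a local run with deterministic steps $\eta_k\le(d\Gamma)^{-1/2}$ and length at most $B$. With probability at least $1-Ce^{-c\Gamma}$, the pair $(\alpha,p)$ stays within $\varepsilon$ of the recursion*

$$\hat\alpha^+=\hat\alpha-\eta\Phi'(\hat\alpha)(1-\hat\alpha^2)-\tfrac\nu2V(\hat\alpha)\hat\alpha,\qquad \hat p^+=\hat p+\eta\Phi'(\hat\alpha)\hat\alpha\hat p-\tfrac\nu2V(\hat\alpha)\hat p, \tag{4}$$

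*started from the same values. The constants are uniform in the starting point. For (2), all blocks are tracked jointly.*

*Proof.* Extend the coefficients of (4) beyond $[-1,1]^2$ as bounded Lipschitz functions. By Lemma B.2, $(\alpha,p)$ satisfies (4) up to a total bias $O(B/\Gamma)$ and martingale differences of $\psi_1$-norm at most $C\tau_k$.

We have $\max_k\tau_k\le2/\Gamma$ and $\sum_k\tau_k^2\le2B/\Gamma$. By (F1) and the maximal inequality, the martingale stays below any fixed $\varepsilon'>0$ with probability at least $1-Ce^{-c\Gamma}$. The discrete Grönwall inequality bounds the deviation by $e^{CB}(\varepsilon'+CB/\Gamma)$. ∎

**Lemma B.6 (Geometry of the clients).** *Condition on the start of an SFL round, and fix $\varepsilon>0$. With probability at least $1-Cke^{-cd}$, the following hold throughout its first $k$ local steps.*

*(a) $|\langle\omega_m^\perp,\omega_{m'}^\perp\rangle|\le\varepsilon$ for all $m\ne m'$.*

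*(b) $p_m\ge-\varepsilon$ for all $m$.*

*Proof.* (a) Apply a rotation fixing $v$ and $e_0$ to the inputs of client $m$. This preserves their law, rotates $\omega_m^\perp$, and changes no other model. Hence the direction of $\omega_m^\perp$ is uniform given $\omega_{m'}^\perp$. Apply (F2) and a union bound.

(b) Let $e_i$ be the direction of the client's component orthogonal to $v$ at step $i$. Put $A=\eta F'(h,y)$. By (3), the next such component is a positive multiple of

$$\big(\sqrt{1-\alpha^2}+A\xi\alpha\big)e_i-Ax^\perp .$$

Therefore $e_{i+1}=\cos\phi_i\,e_i+\sin\phi_i\,\zeta_i$, where $\zeta_i$ is a uniform unit vector in $\{v,e_i\}^\perp$ and $\cos\phi_i\ge-|\xi|/\|x^\perp\|$.

The overlaps and angles evolve through the scalars $(h,\xi,y,\|x^\perp\|)$ alone. We may thus condition on all these scalars without changing the conditional laws of the $\zeta_i$. Unrolling gives

$$\langle e_j,e_0\rangle=\prod_{i<j}\cos\phi_i+\sum_{i<j}\Big(\sin\phi_i\prod_{i<l<j}\cos\phi_l\Big)\langle\zeta_i,e_0\rangle .$$

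The squared coefficients in the sum add up to at most one. By (F2), the sum is at least $-\varepsilon/2$ except with probability $e^{-cd}$.

Except with probability $Cke^{-cd}$, every cosine is at least $-\varepsilon/2$, and then so is their product. Take a union bound over $j\le k$, and use $p=\sqrt{1-\alpha^2}\,\langle e_j,e_0\rangle$. ∎

## C Proof of Theorems

### C.1 Proof of SSL

**Proof of Theorem 4.1.** The initial overlap lies in any fixed neighborhood of zero with probability at least $1-2e^{-cd}$. If there is a barrier, apply Lemma B.4 to a closed band inside the first one.

Apply the lemma also with $-v$ in place of $v$, to a band near zero. This is valid because $\alpha\mapsto\Phi(-\alpha)$ increases there. The overlap is then confined to an interval on which $\Phi\ge R_1$. ∎

**Proof of Proposition 4.1.** Consider the band inside the first barrier. The band for $-v$ is treated identically. On the band, $\mathbb E\langle g,v\rangle\ge\gamma$ for some $\gamma>0$. With probability at least $1-Ce^{-cd}$, every client's data satisfy three properties:

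1. Every input has $\|x\|^2\le2d$.
2. The empirical second-moment matrix is at most $4I$.
3. The empirical mean of $\langle g,v\rangle$ is at least $\gamma/2$ for every $\omega$ in the band.

The first two are standard Gaussian bounds. For the third, a deviation of $\gamma/4$ at a fixed $\omega$ has probability at most $2e^{-cN}$. Under the first property, $\omega\mapsto\langle g,v\rangle$ is $Cd$-Lipschitz. A union bound over the clients and a net of size $(Cd)^d$ then suffices.

Fix such data. Every step moves the model by at most $C/\sqrt d$. Inside the band,

$$\Delta\alpha\le X:=-\eta\langle g,v\rangle+\tfrac12\eta^3\|g\|^3,$$

with $|X|\le C/\sqrt d$, $\mathbb EX\le-\gamma\eta/4$ and $\mathbb EX^2\le C\eta^2$. For $\lambda=\sqrt d$,

$$\mathbb Ee^{\lambda X}\le1-\lambda\eta(\gamma/4-C\lambda\eta)\le1 .$$

Lemma B.3 completes the proof. ∎

### C.2 Proof of SFL

#### C.2.1 Proof of Theorem 4.2

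**One round.** Take $\eta=\delta/d$ and $K=\lceil Dd/\delta\rceil$, for constants $\delta,D>0$. Then (4) is the Euler scheme, over time $D$, of

$$\dot\alpha=-\Phi'(\alpha)(1-\alpha^2)-\tfrac\delta2V(\alpha)\alpha,\qquad \dot p=\Phi'(\alpha)\alpha p-\tfrac\delta2V(\alpha)p . \tag{5}$$

A solution started in $|\alpha|<1$ stays there. The ratio $\rho=p/\sqrt{1-\alpha^2}$ starts at $1$ and satisfies

$$\dot\rho=-\frac{\delta V(\alpha)}{2(1-\alpha^2)}\,\rho .$$

Hence $\rho$ decays exponentially, uniformly in the starting point.

By Lemmas B.5 and B.6(a), with probability at least $1-Ce^{-cd}$, the aggregated overlap is within any fixed tolerance of

$$\alpha_{\rm agg}=\frac{\alpha}{\sqrt{\alpha^2+p^2+(1-\alpha^2-p^2)/M}},\qquad s(\alpha_{\rm agg})=\frac{s(\alpha)}{\rho^2+(1-\rho^2)/M}. \tag{6}$$

Here $(\alpha,p)$ is the solution of (5) at time $D$. For $\alpha\ge0$, we have $\alpha\le\alpha_{\rm agg}\le\sqrt M\alpha$.

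This round map is continuous in the starting overlap. Over a fixed number of rounds, the random overlaps therefore follow its iterates from $0$, to any fixed tolerance and with probability at least $1-Ce^{-cd}$. It remains to analyze those iterates.

**Crossing the barriers.** Let $(a_i,b_i)$, $i\le J$, be the barriers before $a_{J+1}:=\alpha_M^\star$. Their widths are below $M$. Choose $\varepsilon_1>0$ so small that

$$\frac{s(a_i-\varepsilon_1)}{\varepsilon_1^2+1/M}>s(b_i+\varepsilon_1)\qquad(i\le J),$$

and that the intervals $I_1=[0,a_1-\varepsilon_1]$ and $I_{i+1}=[b_i+\varepsilon_1,a_{i+1}-\varepsilon_1]$ are nonempty.

On these intervals $\Phi'<0$. For small $\delta$, we thus have $\dot\alpha\ge\gamma>0$ on all of them. Choose $D\ge1/\gamma$ large enough that $\rho\le\varepsilon_1$ at time $D$.

A local run that starts in $I_i$, or to its right, ends at overlap at least $a_i-\varepsilon_1$. For $i\le J$, equation (6) places the aggregate in $I_{i+1}$ or to its right. After $J+1$ rounds, the overlap is at least $\alpha_M^\star-\varepsilon_1$. Since $\Phi$ is Lipschitz, this proves the last sentence of the theorem.

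**The final round.** Let $\alpha^\circ$ minimize $\Phi$ on $[0,\alpha_M^\star]$. It is positive because $\Phi'(0)<0$. If the current overlap is at most $\alpha^\circ$, it is within $\varepsilon_1$ of $\alpha^\circ$, and we stop.

Otherwise, choose a new $\delta$ so large that $\dot\alpha\le-1$ on $[\alpha^\circ/(2\sqrt M),1]$. As $D$ grows from zero, $\alpha_{\rm agg}$ moves continuously from the current overlap to below $\alpha^\circ$. Some $D$ therefore gives $\alpha_{\rm agg}=\alpha^\circ$. Each round uses $O(d)$ samples. ∎

#### C.2.2 Proof of Theorem 4.3

**Claim.** *Let $[a,b]\subset(0,1)$, with $a<b$ and $\Phi'>0$ on $[a,b]$. Suppose that either (i) $s(b)>Ms(a)$, or (ii) all rounds have sufficiently small constant length. Then, with probability at least $1-Cne^{-c\Gamma}$, no iterate has overlap above $b$.*

The theorem follows as in Appendix C.1. Apply the claim inside the first barrier of width above $M$ for part (i), and inside the first barrier for part (ii), when these exist. Apply case (i) also to $-v$, with $b$ small and $a$ much smaller.

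**The potential.** For the current local models, define

$$\bar\omega=\frac1M\sum_m\omega_m,\qquad\bar\alpha=\langle\bar\omega,v\rangle,\qquad Q=\|\bar\omega\|^2,\qquad Y=\bar\alpha/\sqrt Q .$$

Thus $Y$ is the overlap that an immediate aggregation would produce. Aggregation leaves $Y$ unchanged, so it suffices to follow $Y$ through the simultaneous local steps.

Choose $a<\theta_-<\theta_+<b$. In case (i), choose them together with $a'>a$ so that $Ms(a')<s(\theta_-)$. Let $\varepsilon>0$ be small in terms of these constants.

We first show that, outside an event of probability $Cne^{-c\Gamma}$, the following hold up to and including the first time that $Y>\theta_+$.

- **(G1)** Each step moves each local model by at most $\varepsilon$.
- **(G2)** Whenever $Y\ge\theta_-$, we have $\bar\alpha\ge a$ and $\max_{m,m'}|\alpha_m-\alpha_{m'}|\le\varepsilon$.
- **(G3)** Whenever $Y\le\theta_+$, every local overlap is at most $b$.

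Property (G1) follows from Lemma B.2.

**Synchronization in case (i).** Condition on the start of a round, whose overlap is at most $\theta_+$. On $[a,b]$, the recursion (4) decreases $\hat\alpha$ by at least $\gamma\tau$ per step, for some $\gamma>0$. Every step changes $\hat\alpha$ by $O(1/\Gamma)$. Hence $\hat\alpha\le a+O(1/\Gamma)$ when the length of the round first exceeds $1/\gamma$.

Up to that time, Lemma B.5 keeps all local overlaps within $\varepsilon/2$ of $\hat\alpha$. For the rest of the round, Lemma B.4 with the band $[(a+a')/2,a']$ keeps them all at most $a'$. So at every step,

$$\max_{m,m'}|\alpha_m-\alpha_{m'}|\le\varepsilon\qquad\text{or}\qquad\max_m\alpha_m\le a'. \tag{7}$$

Since $\bar\alpha\le\max\{Y,0\}$, this gives (G3).

Suppose that all overlaps are at most $a'$ and $Y>0$. Let $k\ge1$ of them be positive. By Lemma B.6, the components of any two local models orthogonal to $v$ have inner product at least $-2\varepsilon$. Therefore

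$$s(Y)\le\frac{k^2a'^2}{k(1-a'^2)-2M^2\varepsilon}\le Ms(a')+O(\varepsilon)<s(\theta_-).$$

Thus $Y\ge\theta_-$ forces some overlap above $a'$, and (7) then gives (G2).

**Synchronization in case (ii).** Take $\Lambda_\star$ small in terms of $\varepsilon$. By Lemma B.5, $\alpha_m$ and $p_m$ stay within $\varepsilon/2$ of their common starting values. Each local model then has inner product at least $1-\varepsilon$ with the starting model, so $\sqrt Q\ge1-\varepsilon$. Both (G2) and (G3) follow.

**Drift of the potential.** Consider a step from a state that satisfies (G2) and has $Y\in[\theta_-,\theta_+]$. Then $\bar\alpha\in[a,b]$ and $Q\ge a^2$. Evaluate $\Phi'$ and $V$ at $\bar\alpha$, and write $E=O((\varepsilon+1/\Gamma)\tau)$ for error terms.

The clients' increments are conditionally independent, and $\Delta Q=2\langle\bar\omega,\Delta\bar\omega\rangle+\|\Delta\bar\omega\|^2$. Lemma B.2 gives

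$$\mathbb E\Delta\bar\alpha=-\eta\Phi'\,(1-\bar\alpha^2)-\tfrac\nu2V\bar\alpha+E,$$

$$\mathbb E\Delta Q=-2\eta\Phi'\,\bar\alpha(1-Q)-\nu VQ+\frac{\nu V}{M}+E .$$

Both increments have $\psi_1$-norm at most $C\tau$.

Let $H(\bar\alpha,Q)$ have bounded first and second derivatives and equal $\bar\alpha/\sqrt Q$ when $|\bar\alpha|\le1$ and $a^2/4\le Q\le1$. On (G1), we have $\Delta H=\Delta Y$. Taylor's formula, whose remainder has mean $O(\tau^2)=O(\tau/\Gamma)$, yields

$$\mathbb E\Delta H=-Q^{-3/2}\Big[\eta\Phi'\,(Q-\bar\alpha^2)+\frac{\nu V\bar\alpha}{2M}\Big]+E .$$

Here $Q-\bar\alpha^2=Q(1-Y^2)\ge a^2(1-b^2)$. The bracket is therefore at least a positive constant times $\tau$, and that constant does not depend on $\varepsilon$. For small $\varepsilon$ and large $\Gamma$, we obtain $\mathbb E\Delta H\le-\gamma'\tau$ with $\gamma'>0$.

**Conclusion.** We have $\|\Delta H\|_{\psi_1}\le C\tau$ and $\tau\le2/\Gamma$. For $\lambda=c\Gamma$ with $c$ small, (F1) gives

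$$\mathbb Ee^{\lambda\Delta H}\le\exp(-\gamma'\lambda\tau+C\lambda^2\tau^2)\le1 .$$

Initially $Y<\theta_-$, except with probability $e^{-cd}$. Whenever $Y$ reaches $\theta_-$ from below, (G2) gives $\|\bar\omega\|\ge a$, so (G1) limits the overshoot to $2\varepsilon/a$. Exceeding $\theta_+$ therefore requires a crossing in the sense of Lemma B.3, which has probability at most $ne^{-c\Gamma}$. The claim follows from (G3). ∎

#### C.2.3 Proof of Corollary 4.1

Let $y=q(\langle v,x\rangle)+\xi$, where $\xi$ is independent and uniform on $[-1,1]$. Let $\sigma_k$ and $q_k$ be the normalized Hermite coefficients of $\operatorname{erf}$ and $q$. Then

$$\Phi(\alpha)=\text{const}-\sum_k\sigma_kq_k\alpha^k .$$

By integration by parts, $\sigma_k$ is a positive multiple of $\mathbb E\,\mathrm{He}_{k-1}(Z/\sqrt3)$. For $k=1,3,5$, these expectations are $1,-\frac23,\frac43$. Hence, for any $0<a<b<1$, some quintic $q$ gives

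$$\Phi'(\alpha)=-(\alpha^2-a^2)(\alpha^2-b^2).$$

Choose $a,b$ small with $M-1<s(b)/s(a)<M$. Up to a constant, $\Phi$ is then uniformly close to $-\alpha^5/5$. Its global minimum is at $1$, and $\Phi(a)-\Phi(1)>1/6$.

Now clip $q$ at a large level. The clipped functions converge to $q$ in $L^2$. Since $\sum_kk^4\sigma_k^2<\infty$, the Cauchy–Schwarz inequality shows that their risks converge in $C^2[-1,1]$. For a sufficiently large level, there is still exactly one barrier, and the strict inequalities above persist.

The labels are now bounded, which gives Assumption 4.1, and the noise $\xi$ gives Assumption 4.2. Theorems 4.1–4.3 apply. ∎

### C.3 Proof of Theorem 4.4

**Part (i).** Use $\eta=\delta/d$ and $K=\lceil Dd/\delta\rceil$. As in Appendix C.2.1, it suffices to analyze the deterministic dynamics

$$\dot\alpha_j=-\big[\chi(\alpha_{j-1})P_j'(\alpha_j)+\chi'(\alpha_j)P_{j+1}(\alpha_{j+1})\big](1-\alpha_j^2)-\tfrac\delta2\alpha_j,$$

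where $P_{L+1}=0$. Each ratio $\rho_j$ decays at rate at least $\delta/2$. Fix a small $\varepsilon_1>0$. We show by induction that round $t$ starts with $\alpha_j\ge0.62$ for $j<t$, and with $\alpha_j=0$ for $j\ge t$.

Consider a block $j<t$. While $\alpha_j\ge0.6$, we have $\dot\alpha_j\ge-\delta/2$. Once its gate $\chi(\alpha_{j-1})$ equals one, we have $\dot\alpha_j\ge\gamma$ on $[0.61,1-\varepsilon_1]$, where $\gamma>0$ is uniform over small $\delta$. Take $\delta\le\gamma/(50L)$. Then the blocks $j<t$ rise above $1-\varepsilon_1$ one after another, before any of them falls below $0.61$, and they stay there.

If $t<L$, block $t$ then rises to $[0.5-\varepsilon_1,0.5]$ and stays there. It never exceeds $0.5$, so all later overlaps remain zero. For large $D$, we also have $\rho_t\le\varepsilon_1$. Since $2s(0.5)>s(0.62)$, equation (6) lifts $\alpha_t$ above $0.62$. This completes the induction.

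In round $L$, the last block rises above $1-\varepsilon_1$ from any nonnegative overlap. This holds whether it is copied or passed between the two clients. All local overlaps then exceed $1-\varepsilon_1$, and normalized averaging preserves this. The risk is Lipschitz in the overlaps and is minimized at $(1,\dots,1)$, which proves (i).

**Part (ii).** Let $f^{(i)}$ be (2) with the terms $\chi(\alpha_{j-1})P_j(\alpha_j)$ deleted for $j>i$. It depends on the hidden vectors only through $v_1,\dots,v_i$. Its gradient equals that of $f$ whenever

$$\alpha_j\le0.6\quad\text{for all } i\le j<L. \tag{8}$$

Put $i_t=\min\{t,L_c+1\}$. Under either hypothesis, $i_t\le L-1$. Consider an auxiliary run with the same randomness and decision rules, which uses $f^{(i_t)}$ in round $t$.

Everything that this run computes through round $t$ is independent of $v_j$ for $j>i_t$. By (F2) and a union bound, the corresponding overlaps are at most $1/2$, except with probability $Cne^{-cd}$.

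Block $i_t$ is of one of two kinds. Either it starts the current round with overlap at most $1/2$, or it is a server block that is never averaged. In both cases it evolves by (1) alone from overlap at most $1/2$. The partial derivative of the risk in this overlap is nonnegative on $[0.5,0.6]$, whatever the other blocks do. By Lemma B.4, summed over all local runs, the overlap stays at most $0.6$ except with probability $Cne^{-cd}$.

On these events, (8) holds at every step, so the auxiliary run coincides with the true run. The auxiliary output is independent of $v_L$, and so has $\alpha_L\le1/2$ except with probability $e^{-cd}$. The last term of its risk is then at least $-3/2$, compared with $-2$ at the optimum. Every other term is at least its value at the optimum. Hence $\epsilon_{\rm exc}\ge1/2$. ∎
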